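# Sharp bounds for aggregate primal recovery in bundle methods for nonlinear multicommodity flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods with aggregate cuts recover a multicommodity flow as a convex combination of shortest-path assignments. We determine how many assignments are needed in the worst case. Suppose no shortest-path subnetwork of a commodity has a minimal cut with more than $\omega$ arcs. Then $k$ assignments match any flow up to the congestion factor $1/(1-(1-1/\omega)^k)$, whatever the numbers of arcs and commodities, and this factor is exact. For BPR costs of fixed degree and oracles that return trees, the worst-case count for a small relative error $\varepsilon$ is $\Theta(\omega\log(1/\varepsilon))$. This count is needed even on networks where disaggregate recovery is exact after two oracle calls. For $\omega=2$ and a fixed tie-breaking rule, the alternating linearization bundle method can need $\Omega(\varepsilon^{-1/2})$ calls for every choice of stepsizes.

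**Key words:** bundle methods, primal recovery, aggregation, network flow problems, Carathéodory's theorem, lower bounds

## 1 Introduction

We study primal recovery for the nonlinear multicommodity flow problem

$$f_*:=\min\Big\{f(y):=\sum_{j=1}^m f_j(y_j):\ y\in Y:=X_1+\dots+X_n\Big\}.\tag{1.1}$$

The directed network has $m$ arcs, possibly parallel. Commodity $i$ must send $r_i>0$ units from its source $o_i$ to its sink $s_i\ne o_i$. Thus $X_i$ is the convex hull of the vectors $r_i\chi_P$, where $\chi_P$ is the incidence vector of a path $P$ from $o_i$ to $s_i$. On $y_j\ge0$, the costs are of Kleinrock or BPR type:

$$f_j(y_j)=y_j/(c_j-y_j)\ \text{ if }y_j<c_j,\qquad f_j(y_j)=\infty\ \text{ otherwise};\tag{1.2a}$$

$$f_j(y_j)=\alpha_jy_j+\beta_jy_j^{\gamma_j},\qquad \alpha_j>0,\ \beta_j\ge0,\ \gamma_j\ge2.\tag{1.2b}$$

Kiwiel's alternating linearization (AL) bundle method [10] minimizes the dual function $\sigma+\pi$, where $\sigma:=f^*$ and $\pi(u):=-\min_{y\in Y}\langle u,y\rangle$. Its $l$th oracle call puts every commodity on a shortest path for common arc lengths $u^l$ and returns the total flow $v^l$. After $k$ calls, its feasible primal solution has the form

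$$\check y=\sum_{l=1}^k\nu_lv^l,\qquad \nu_l\ge0,\quad \sum_{l=1}^k\nu_l=1.\tag{1.3}$$

The weights are the same for all commodities, as in the Frank–Wolfe method and the cutting plane method of [2]. *Disaggregate* methods such as [12] choose separate weights for each commodity.

The results of [10, Props. 6.1 and 6.2] give conditions under which $f(\check y)\to f_*$ along a subsequence. We ask how small $k$ can be if $\check y$ is to be nearly optimal. This number bounds the oracle calls from below, however the stepsizes and models are chosen and whatever use is made of the curvature of $\sigma$. By Fenchel duality, it is also the least number of oracle linearizations of $\pi$ that give a dual model with a nearly correct optimal value.

The answer depends on the *width* $\omega$ defined in Sect. 2, which is at most the largest number of paths of a commodity. Let $\rho:=1-1/\omega$. Our results are as follows.

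- Every $y\in Y$ admits a combination (1.3) with $\check y\le y/(1-\rho^k)$. For BPR costs of degree at most $\gamma$, $\lceil\omega\ln(2\gamma/\varepsilon)\rceil$ terms give relative error $\varepsilon\le1$. Neither bound involves $m$ or $n$.
- For Kleinrock costs with relative spare capacity $\delta$, $k$ terms give a finite cost on all instances of width at most $\omega$ if and only if $\delta>\rho^k$.
- There are single-source BPR instances on which disaggregate recovery is exact after two calls, whereas (1.3) needs $\Omega(\omega\log(1/\varepsilon))$ terms if the oracle returns trees. The bound is $m/24$ terms on these instances, and $m+1$ terms always suffice. Hence the gap between the two forms of recovery has the largest possible order.
- For $\omega=2$, the AL method need not find the short combinations that exist. With a fixed tie-breaking rule it can need $\Omega(\varepsilon^{-1/2})$ calls, as can every method that treats indistinguishable arcs alike.

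Among earlier results, Carathéodory's theorem gives $m+1$ terms. Its approximate versions give counts polynomial in $1/\varepsilon$, which are unimprovable for general polytopes [8, 13]; see [11] for Dantzig–Wolfe packing methods. These lower bounds do not distinguish aggregate from disaggregate recovery. The comparisons of the two that we know, such as [9, 15], are computational.

For one commodity, repeatedly removing a widest path is a familiar way to obtain geometric decay; see, e.g., [7]. The corresponding geometric notion is the uniform $\lambda$-property of [1]. With several commodities, however, the widest paths need not be uniquely shortest for any common lengths. Our main step removes this obstacle with no loss in the constant. To our knowledge, this step and the separation above are new.

Section 2 fixes the terminology. The upper bound is proved in Sect. 3 and extended to general block structure in Sect. 4. Section 5 contains the matching examples, and Sect. 6 treats the AL method at width two.

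## 2 Assignments and width

A *routing* selects one path $P_i$ for each commodity. We identify it with its total flow $\sum_ir_i\chi_{P_i}$ when the paths do not matter. A routing is an *assignment* if there are lengths $u>0$ for which each $P_i$ is the unique shortest path from $o_i$ to $s_i$. Every exact oracle returns this assignment at $u$.

If all commodities have the same source, a *tree routing* is a routing in which at most one used arc enters each node. Every assignment is then a tree routing. So is every answer of an oracle that computes one shortest-path tree per source, as in [10, Sect. 7.3], however ties are broken.

A *mixture* is a convex combination of the form (1.3). A flow $y\in Y$ has *relative error* at most $\varepsilon$ if $f(y)\le(1+\varepsilon)f_*$.

For $u>0$, let $G_i(u)$ be the subnetwork formed by the $u$-shortest paths from $o_i$ to $s_i$. A *cut* of $G_i(u)$ is a set of arcs that meets all these paths. Let $\omega(u)$ be the largest size of an inclusion-minimal cut in any of $G_1(u),\dots,G_n(u)$. For one subnetwork this is the parallel width of [5]. The *width of the instance* is $\max_{u>0}\omega(u)$.

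Each arc of a minimal cut lies on a path that avoids the other arcs of the cut. Hence $\omega(u)$ is at most the largest number of shortest paths of a commodity. It can be exponentially smaller, since connecting networks in series does not increase their largest width.

Let $\Pi_i(u)$ be the convex hull of the incidence vectors of the $u$-shortest paths of commodity $i$, and put

$$F(u):=\operatorname{Argmin}_{y\in Y}\langle u,y\rangle=\sum_ir_i\Pi_i(u).\tag{2.1}$$

**Lemma 2.1** *Let $u>0$ and $\omega\ge\omega(u)$.*

(1) *$G_i(u)$ is acyclic, and $\Pi_i(u)$ is the set of nonnegative unit flows from $o_i$ to $s_i$ in $G_i(u)$.*

(2) *For each $\xi\in\Pi_i(u)$, some path from $o_i$ to $s_i$ in $G_i(u)$ has $\xi_j\ge1/\omega$ on all its arcs.*

(3) *For each $y\in Y$, there are $u'>0$ and $y'\in F(u')$ with $y'\le y$.*

(4) *If $y^*$ solves (1.1) and $f_*<\infty$, then $u^*:=\nabla f(y^*)>0$ and $y^*\in F(u^*)$.*

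**Proof.** (1) Along each arc $j$ of $G_i(u)$, the distance from $o_i$ grows by $u_j>0$. Hence there are no cycles, and every path from $o_i$ to $s_i$ in $G_i(u)$ is shortest. Flow decomposition gives the claim.

(2) Otherwise the arcs with $\xi_j<1/\omega$ contain a minimal cut $C$, and $\sum_{j\in C}\xi_j<1$. But every path meets $C$, so this sum is at least 1.

(3) Let $y'$ minimize $\sum_jy'_j$ over $\{y'\in Y:y'\le y\}$. Let $\mu\ge0$ be a multiplier of the inequality in this linear program, and take $u'_j:=1+\mu_j$.

(4) The costs (1.2) have positive slopes, and the inclusion is the optimality condition for (1.1). □

## 3 Decomposition into few assignments

A total flow can usually be divided among the commodities in many ways. We choose the division by an auxiliary convex program, whose multipliers provide common arc lengths. Auxiliary programs with an entropy objective are used in this way in traffic engineering [16]. We use a steep barrier instead, because it makes shortest paths nearly widest.

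**Lemma 3.1** *Let $u>0$ and $\omega\ge\max\{2,\omega(u)\}$. For each $y\in F(u)$, there are an assignment $v\in F(u)$ and a flow $z\in F(u)$ such that*

$$y=\frac1\omega\,v+\Big(1-\frac1\omega\Big)z.\tag{3.1}$$

**Proof.** We drop the argument $u$. Let $F^\circ$ consist of the sums $\sum_ir_i\xi_i$ in which each $\xi_i\in\Pi_i$ is positive on all arcs of $G_i$. Every arc of $G_i$ lies on a shortest path, so $F^\circ$ is dense in $F$.

First, let $y\in F^\circ$ and $q>0$, and consider

$$\min\Big\{\frac1q\sum_ir_i\sum_{j\in G_i}\xi_{ij}^{-q}:\ \xi_i\in\Pi_i,\ \ \sum_ir_i\xi_i=y\Big\}.\tag{3.2}$$

The feasible set is compact, and the objective is lower semicontinuous and finite somewhere. Hence there is a solution, and it has $\xi_{ij}>0$ for all $j\in G_i$. By Lemma 2.1(1), the only active constraints are flow conservation and the coupling equation, which are linear. Dividing the Lagrange conditions by $r_i$, we obtain a vector $w\in\mathbb R^m$, independent of $i$, and node potentials $\phi_i$ such that

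$$\xi_{ij}^{-q-1}=w_j+\phi_i(a)-\phi_i(b)\qquad\text{for each arc }j=(a,b)\text{ of }G_i.\tag{3.3}$$

The potentials telescope along paths. Thus $w$ and the lengths $\xi_{ij}^{-q-1}$ have the same shortest paths from $o_i$ to $s_i$ in $G_i$.

Choose $w'$ so that distinct paths have distinct $w'$-lengths, and so close to $w$ that the $w'$-shortest path $P_i$ in $G_i$ is also $w$-shortest, for each $i$. Paths not contained in $G_i$ are strictly longer for $u$ than those in $G_i$. So for small $\eta>0$, each $P_i$ is the unique shortest path in the whole network for the positive lengths $u+\eta w'$. Hence $v:=\sum_ir_i\chi_{P_i}$ is an assignment in $F$.

By Lemma 2.1(2), some path in $G_i$ has length at most $m\omega^{q+1}$ for the lengths $\xi_{ij}^{-q-1}$. Therefore

$$\sum_{j\in P_i}\xi_{ij}^{-q-1}\le m\omega^{q+1},$$

which gives

$$\xi_{ij}\ge\lambda_q:=\frac{m^{-1/(q+1)}}{\omega}\qquad\text{for all }j\in P_i.$$

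Thus $\xi_i-\lambda_q\chi_{P_i}$ is a nonnegative flow of value $1-\lambda_q$ in $G_i$. It lies in $(1-\lambda_q)\Pi_i$ by Lemma 2.1(1). Summing with weights $r_i$ yields $y\in\lambda_qv+(1-\lambda_q)F$.

Now let $y\in F$ be arbitrary, and choose $y^q\in F^\circ$ with $y^q\to y$ as $q=1,2,\dots$ increases. We have shown that

$$y^q=\lambda_qv^q+(1-\lambda_q)z^q$$

for assignments $v^q\in F$ and flows $z^q\in F$. There are finitely many assignments, $F$ is compact, and $\lambda_q\to1/\omega$. Passing to a subsequence gives (3.1). □

**Theorem 3.2** *Let $u>0$, $\omega\ge\max\{2,\omega(u)\}$ and $\rho:=1-1/\omega$. For each $y\in F(u)$, there are assignments $v^1,v^2,\ldots\in F(u)$ such that, for every $k\ge1$,*

$$y\in\sum_{l=1}^k\frac{\rho^{l-1}}{\omega}\,v^l+\rho^kF(u).\tag{3.4}$$

*Consequently, some mixture $\check y$ of $k$ assignments satisfies*

$$\check y\le y/(1-\rho^k).\tag{3.5}$$

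*If the instance has width at most $\omega$, such a mixture exists for every $y\in Y$.*

**Proof.** Applying Lemma 3.1 repeatedly to the remainder $z$ gives (3.4). The coefficients of the $v^l$ sum to $1-\rho^k$, and the remainder is nonnegative, so normalization gives (3.5). The last assertion follows from Lemma 2.1(3). □

The weights in (3.4) depend only on $\omega$. When approximating an optimal flow, only the width at the optimal lengths matters.

**Corollary 3.3** *Let $y^*$ solve (1.1) with $f_*<\infty$, let $\omega\ge\max\{2,\omega(\nabla f(y^*))\}$, and let $\varepsilon\in(0,1]$. Some mixture of $k$ assignments has relative error at most $\varepsilon$ in each of the following cases.*

(1) *The costs are (1.2b), $\gamma:=\max_j\gamma_j$, and $k\ge\omega\ln(2\gamma/\varepsilon)$.*

(2) *The costs are (1.2a), $\delta_*:=\min_j(1-y_j^*/c_j)$, and $k\ge\omega\ln(2/(\delta_*\varepsilon))$.*

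**Proof.** By Lemma 2.1(4), we may use (3.5) with $y=y^*$. The costs are increasing and $\rho^k\le e^{-k/\omega}$. In case (1),

$$f(\check y)\le(1-\rho^k)^{-\gamma}f_*\le f_*/(1-\gamma\rho^k).$$

In case (2),

$$f(\check y)\le\sum_j\frac{y^*_j}{(1-\rho^k)c_j-y_j^*}\le \frac{f_*}{1-\rho^k/\delta_*}.$$

Both bounds are at most $f_*/(1-\varepsilon/2)\le(1+\varepsilon)f_*$. □

## 4 Lagrangian relaxation with small blocks

The framework of [10, Sect. 5] covers problems $\min\{f(Ax):x\in X\}$. If $X$ is a product, then $AX$ is a Minkowski sum of the images of its factors. Theorem 3.2 has an analogue in this setting, with the dimension of a block taking the role of $\omega-1$. The proof uses the exponential families that underlie the entropic barrier [4], together with the classical radial argument for the centroid of a convex body.

**Theorem 4.1** *Let $K:=K_1+\dots+K_n$, where the $K_i\subset\mathbb R^m$ are nonempty compact convex sets of dimension at most $d$, with $d\ge1$. Put $\rho:=d/(d+1)$. For each $y\in K$, there are extreme points $v^1,v^2,\dots$ of $K$ such that*

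$$y\in\sum_{l=1}^k\frac{\rho^{l-1}}{d+1}\,v^l+\rho^kK\qquad\text{for every }k\ge1.\tag{4.1}$$

**Proof.** It suffices to treat $k=1$ and iterate. We use induction on $\dim K$, the case of a point being trivial.

If $y\notin\operatorname{ri}K$, then $y$ lies in a proper exposed face of $K$. This face is a sum of faces of the $K_i$, and its extreme points are extreme in $K$. The induction hypothesis therefore applies.

Let $y\in\operatorname{ri}K$, and let $\mu_i$ be the uniform probability measure on $K_i$ in its affine hull. The convolution $\mu$ of these measures has support $K$. Consider the convex function

$$\Phi(w):=\ln\int e^{-\langle w,x-y\rangle}d\mu(x)=\langle w,y\rangle+\sum_i\ln\int e^{-\langle w,x\rangle}d\mu_i(x)$$

on the subspace $L$ parallel to $K$. For nonzero $w\in L$, the set $\{x:\langle w,x-y\rangle<0\}$ has positive $\mu$-measure. Hence $\Phi$ tends to infinity along every ray from the origin in $L$, and so it attains its minimum at some $w$.

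Let $\bar x_i$ be the mean of the probability measure proportional to $e^{-\langle w,x\rangle}d\mu_i(x)$. The gradient $y-\sum_i\bar x_i$ of $\Phi$ belongs to $L$, so optimality gives $y=\sum_i\bar x_i$.

Choose an extreme point $v$ of $K$ that minimizes $\langle w,\cdot\rangle$. Then $v=\sum_iv_i$, where $v_i$ minimizes $\langle w,\cdot\rangle$ on $K_i$. We claim that

$$\bar x_i\in v_i+\rho\,(K_i-v_i).\tag{4.2}$$

This is clear if $d_i:=\dim K_i$ is zero. Otherwise, use polar coordinates $x=v_i+s(z-v_i)$, where $z$ is the last point of $K_i$ on the ray from $v_i$ through $x$. Conditionally on the ray, the density of $s\in[0,1]$ is proportional to

$$s^{d_i-1}e^{-s\langle w,z-v_i\rangle}.$$

The exponential factor is nonincreasing in $s$. Hence the conditional mean of $s$ is at most its value without that factor, which is $d_i/(d_i+1)\le\rho$. Every conditional mean of $x$ thus lies in the compact convex set in (4.2), and so does $\bar x_i$.

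Summing (4.2) gives $y\in(1-\rho)v+\rho K$. □

If the blocks are polytopes, each $v^l$ is the unique solution of a linear problem over $K$. The factor $\rho^k$ in (4.1) is best possible; see Remark 5.2.

## 5 Lower bounds for specific arc costs

### 5.1 The exact threshold for Kleinrock costs

An instance with costs (1.2a) has *spare capacity* $\delta\in(0,1)$ if some $y\in Y$ satisfies $y\le(1-\delta)c$. The stopping test of [10, Sect. 7.4] cannot hold until a mixture has finite cost, that is, until $\check y<c$.

**Theorem 5.1** *Let $\omega\ge2$ and $k\ge1$ be integers, let $\rho:=1-1/\omega$, and let $\delta\in(0,1)$.*

(1) *If $\delta>\rho^k$, every instance of width at most $\omega$ with spare capacity $\delta$ has a mixture of $k$ assignments with finite cost.*

(2) *If $\delta\le\rho^k$, there is such an instance, with $k\omega$ arcs, in which every mixture of $k$ routings has infinite cost.*

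(3) *For any network and source–sink pairs of width $\omega$, there are demands and capacities with spare capacity $\delta$ for which a finite cost requires at least $(1-\delta)\omega$ routings.*

**Proof.** (1) By Theorem 3.2, some mixture satisfies $\check y\le(1-\delta)c/(1-\rho^k)<c$.

(2) For $h=1,\dots,k$, commodity $h$ has demand $1-\delta$ and its own group of $\omega$ parallel arcs. Of these, $\omega-1$ have capacity $t_h:=\rho^{h-1}/\omega$, and the last has capacity $1-\rho^h$. The capacities in each group sum to 1, so $(1-\delta)c\in Y$.

Suppose a mixture with weights $\nu_1\ge\dots\ge\nu_k$ has finite cost. Put $\mu_l:=(1-\delta)\nu_l$ and $S_h:=\sum_{l\le h}\mu_l$, with $S_0=0$. We show by induction that

$$S_h<1-\rho^h\qquad\text{for }h=1,\dots,k.\tag{5.1}$$

If $\mu_h<t_h$, then $S_h<1-\rho^{h-1}+t_h=1-\rho^h$. If $\mu_h\ge t_h$, each of the first $h$ routings must put commodity $h$ on its last arc. That arc carries at least $S_h$, so again $S_h<1-\rho^h$.

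Since $S_k=1-\delta$, (5.1) gives $\delta>\rho^k$, a contradiction.

(3) Choose $u$, $i$ and a minimal cut $C$ of $G_i(u)$ with $\omega$ arcs. For each arc of $C$, take a path in $G_i(u)$ that meets $C$ only in that arc. Let $\xi$ be the average of their incidence vectors.

Set $r_i:=1$, let the other demands sum to at most $\eta>0$, and put $c_j:=(\xi_j+\eta)/(1-\delta)$. The instance has spare capacity $\delta$. Every path of commodity $i$ meets $C$ or leaves $G_i(u)$, so it contains an arc of capacity at most $(1/\omega+\eta)/(1-\delta)$. Each weight in a mixture of finite cost is smaller than this number. The number of routings is an integer, so the claim follows for small $\eta$. □

Thus the worst-case count is exactly $\lfloor\ln\delta/\ln\rho\rfloor+1$. By (1) and (3), for fixed $\delta$ the width also determines the worst-case count of each individual network up to a constant factor.

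**Remark 5.2** The proof of (2) is unchanged if the $k$ groups are connected in series and used by one commodity. At a given width, the worst case for many commodities therefore equals that for one.

In the instance as stated, the sets $X_i$ are simplices of dimension $d=\omega-1$. Take $\delta=\rho^k$ and $y=(1-\delta)c$. A representation like (4.1) with a smaller remainder coefficient would give a mixture $\check y<c$. Hence Theorem 4.1 is sharp, even if the weights may depend on $y$.

### 5.2 Two disaggregate calls for Kleinrock costs

We next show that nearly the same count is needed on instances that are easy for disaggregate recovery. Two routings *cover* a flow if it can be obtained by dividing each commodity between its two paths, in proportions that may depend on the commodity.

Let $d:=\omega-1\ge1$ and $t>0$. The *fan* with parameter $t$ has a source $a_0$ and sinks $a_1,\dots,a_d$. For $i=1,\dots,d$, it has a *main arc* $(a_{i-1},a_i)$ and a *bypass* $(a_0,a_i)$. The demand is $t$ at $a_1,\dots,a_{d-1}$ and $1+t$ at $a_d$. Each commodity has at most $\omega$ paths. Gap examples in the same spirit show that a single shortest-path routing can be far from optimal [3, 6].

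The *reference flow* equals 1 on the main arcs and $t$ on the bypasses. It is covered by two assignments: the one that uses only main arcs, and the one that uses only bypasses. On the other hand:

(T) *If a tree routing uses a bypass of a fan, then the used bypass of largest index carries the whole demand of $a_d$.*

To see this, follow the tree backwards from $a_d$. Our instances consist of several fans that share only their source.

**Proposition 5.3** *Let $\omega\ge2$ and $k\ge1$ be integers, let $\delta\in(0,1)$, and suppose*

$$k\le(\omega-1)\big(\ln(1/\delta)-1+\delta\big).$$

*There is a single-source Kleinrock instance of width at most $\omega$ in which two assignments cover the flow $(1-\delta)c$, but every mixture of $k$ tree routings has infinite cost.*

**Proof.** Set $R_0:=1$. For $h=1,\dots,k$, the intermediate value theorem gives $R_h\in(0,R_{h-1})$ such that $t_h:=R_{h-1}-R_h$ satisfies

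$$d\,t_h(1-R_h)=R_h.\tag{5.2}$$

Take the fans with parameters $t_1,\dots,t_k$. Use their reference flows as capacities, and multiply all demands by $1-\delta$. The covering claim is then immediate.

Given a mixture of finite cost, define $\mu_l$ and $S_h$ as in the proof of Theorem 5.1. We claim that $S_h<1-R_h$ for $h\ge1$. If $\mu_h<t_h$, this follows by induction. If $\mu_h\ge t_h$, then by (T) none of the first $h$ routings uses a bypass of fan $h$. The first main arc of that fan then gives $S_h(1+dt_h)<1$. By (5.2), $1+dt_h=1/(1-R_h)$, which proves the claim.

Thus $\delta>R_k$. Using (5.2) once more,

$$k=\sum_{h=1}^kd\,t_h\Big(\frac1{R_h}-1\Big)\ge d\int_{R_k}^1\Big(\frac1s-1\Big)ds>d\big(\ln(1/\delta)-1+\delta\big),$$

a contradiction. □

### 5.3 Two disaggregate calls for BPR costs

BPR costs are finite, so we must bound the error in the objective. For $\gamma\ge2$, we have

$$B(z):=\frac{z^\gamma-1}{\gamma}-(z-1)\ge\frac12(z-1)^2\qquad\text{for all }z\ge0.\tag{5.3}$$

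Indeed, $B(1)=0$, and $B'(z)=z^{\gamma-1}-1$ has the sign of $z-1$ and at least its modulus.

**Theorem 5.4** *Let $\gamma\ge2$, and let $\omega\ge2$ and $H\ge1$ be integers. There is a single-source instance with BPR costs of degree $\gamma$, width at most $\omega$ and $m=2(\omega-1)H$ arcs that has the following properties.*

(1) *The lengths $\nabla f(0)$ determine an assignment $v^1$, the lengths $\nabla f(v^1)$ determine an assignment $v^2$, and these two assignments cover the optimal flow.*

(2) *If a mixture of $k$ tree routings has relative error at most $2^{-H-11}$, then*

$$k\ge(\omega-1)H/12=m/24.$$

**Proof.** Let $p_i:=3+2(i-1)/d$, so that $p_i<5$. Give the fan with parameter $t$ the costs

$$\begin{aligned}&y+2y^\gamma/\gamma&&\text{on the first main arc},\\&(y+y^\gamma/\gamma)/d&&\text{on the other main arcs},\\&(p_i-1)y+t\,(y/t)^\gamma/\gamma&&\text{on bypass }i.\end{aligned}$$

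For $h=1,\dots,H$, take the fan with parameter $t_h:=2^{-h}/d$ and multiply its costs by $2^{h-H}$. Its total demand is $1+2^{-h}\le3/2$. The cost factor does not affect shortest paths, so we omit it when comparing lengths within a fan.

At the reference flow $y^*$, the slopes are 3 on the first main arc, $2/d$ on the other main arcs, and $p_i$ on bypass $i$. Every path to $a_i$ therefore has length $p_i$. Hence

$$\langle\nabla f(y^*),y-y^*\rangle=0\qquad\text{for all }y\in Y,\tag{5.4}$$

and $y^*$ is optimal. Since $f$ is convex and $f(0)=0$,

$$f_*\le\langle\nabla f(y^*),y^*\rangle\le5\cdot\frac32\sum_{h=1}^H2^{h-H}\le15.$$

(1) For the lengths $\nabla f(0)$, the path of main arcs to $a_i$ has length $1+(i-1)/d$. This is less than the length $p_i-1$ of bypass $i$, so $v^1$ uses only main arcs.

In $v^1$ every main arc carries more than 1, so its slope exceeds its slope at $y^*$. Bypass $i$ still has slope $p_i-1$, and every other path to $a_i$ is now strictly longer. Thus $v^2$ uses only bypasses, and $v^1,v^2$ cover $y^*$.

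(2) Let $y$ be such a mixture, with weights $\nu_l$. Let $E_h$ be the sum of $|y_j-t_h|$ over the $d$ bypasses $j$ of fan $h$. By (5.4), $f(y)-f_*$ is the sum of the linearization errors of the arc costs at $y^*$. Keeping only those of the bypasses of fan $h$, and using (5.3) and the Cauchy–Schwarz inequality, we get

$$2^{-H-7}>f(y)-f_*\ge2^{h-H}\sum_jt_hB(y_j/t_h)\ge2^{h-H}\frac{E_h^2}{2dt_h}.$$

Since $dt_h=2^{-h}$, this gives $E_h<dt_h/8$.

The bypasses of fan $h$ therefore carry at least $7dt_h/8$ in total. A routing puts at most $3/2$ on them. Hence the routings that use a bypass of this fan have total weight at least $7dt_h/12$.

Among these routings, consider those with $\nu_l>2t_h$. By (T), each contributes at least $\nu_l$ to some bypass $j$. Such a bypass has $y_j>2t_h$, so $y_j<2(y_j-t_h)$. The total weight of these routings is thus at most $2E_h<dt_h/4$. Subtracting, we obtain

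$$\sum_{l:\ \nu_l\le2t_h}\frac{\nu_l}{t_h}\ge\frac d3\qquad\text{for }h=1,\dots,H.\tag{5.5}$$

Now sum (5.5) over $h$. The $t_h$ form a geometric sequence with ratio $1/2$, so each index $l$ contributes at most $2+1+\frac12+\dots=4$. Hence $4k\ge dH/3$. □

For $\varepsilon\le2^{-12}$, take $H:=\lfloor\log_2(1/\varepsilon)\rfloor-11$. Theorem 5.4 then shows that Corollary 3.3(1) has the optimal order in both $\omega$ and $\varepsilon$, for fixed $\gamma$.

These instances have $f_*\ge1$, so the test [10, (7.1)] with tolerance $\varepsilon$ requires relative error at most $\varepsilon$. With a tree oracle, the AL method cannot pass it in fewer than $m/24$ calls. Disaggregate simplicial decomposition [12], started from the free-flow lengths and with exact master problems, reaches the optimum after its second call.

## 6 Methods that treat arcs alike

Theorem 3.2 asserts that short mixtures exist. We now show that the AL method may be unable to find them, even at width two.

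Call a method *arcwise* if it obeys the following rule: two arcs get the same length at an oracle call whenever they have the same cost function and carried the same total flow as each other in every earlier answer.

Algorithm 2.1 of [10] is arcwise when it is initialized as in [10, Sect. 7.1], solves its subproblems exactly, and uses maxima of oracle linearizations and their aggregates as models. Indeed, its next trial point minimizes

$$\sigma(u)-\langle\check y,u\rangle+\frac1{2t}|u-\hat u|^2,$$

where $\check y$ is a mixture of earlier answers and $\hat u$ is an earlier trial point. This problem is separable and has a unique solution, so the rule follows by induction. The argument allows arbitrary stepsizes and the looping of [10, Sect. 4.1]. Methods that query only $\nabla f(0)$ and gradients of $f$ at mixtures are arcwise as well.

The proof below is a finite-propagation argument, in the manner of the classical lower bounds for first-order methods [14].

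**Theorem 6.1** *For each $k\ge1$, there is a single-source network with $12k$ arcs and at most two paths per commodity, together with demands and an exact tree oracle with a fixed tie-breaking rule, such that the following hold for every arcwise method.*

(1) *For each $\gamma\ge2$, there are BPR costs of degree $\gamma$, independent of the method, for which every mixture $y$ of the first $k$ answers satisfies $f(y)-f_*\ge f_*/(250k^2)$. Yet the answers $v^1$ at $\nabla f(0)$ and $v^2$ at $\nabla f(v^1)$ cover an optimal flow.*

(2) *There are Kleinrock costs with spare capacity $1/(4k+2)$, independent of the method, for which every mixture of the first $k$ answers has infinite cost.*

**Proof.** Put $N:=4k$ and read indices modulo $N$. For $i=0,\dots,N-1$, there is a *feeder* $(o,a_i)$ and there are two *access arcs* $(a_i,b_i)$ and $(a_{i+1},b_i)$. Commodity $i$ sends one unit from $o$ to $b_i$. An extra commodity sends one unit from $o$ to $a_0$.

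Commodity $i$ has an *even* path and an *odd* path, named after the index of the feeder used. The oracle prefers the even path in a tie. All feeders will have one cost function, and all access arcs another.

Let commodity $i$ send $(i+1)/N$ through feeder $i$ and the rest through feeder $i+1$. Every feeder then carries $\bar y:=1+1/N$. We call this the *balanced flow*.

We claim that for $l=1,\dots,k$, the commodities $i$ with $l-1\le i\le N-l$ have chosen the same parity as one another at each of the first $l$ calls.

At the first call all feeders have equal lengths, and so do all access arcs. Hence every commodity $i$ chooses its even path.

Assume the claim for some $l<k$, and let $l\le i\le N-l-1$. Feeders $i$ and $i+1$ differ from feeder 0 and serve only commodities $i-1,i,i+1$, to which the claim applies. So the even feeder of commodity $i$ carried 2 whenever the common choice was even, and 0 otherwise. Its even access arc carried 1 or 0 at the same calls. The analogous statements hold for the odd path. These histories do not depend on $i$. As the method is arcwise, neither do the lengths of the even and odd paths at call $l+1$. This proves the claim.

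Consider the $2k$ feeders with indices $-k+1,\dots,k$. They always carry the extra commodity and the $2k-1$ commodities $-k+1,\dots,k-1$. The only other commodities that can use them are $k$, through feeder $k$, and $-k\equiv3k$, through feeder $-k+1$. By the claim, these two commodities choose the same parity at each call. Since $k$ and $-k+1$ have opposite parities, exactly one of them uses these feeders. Hence every mixture of the first $k$ answers has feeder flows $y_i$ with

$$\sum_{i=-k+1}^ky_i=2k+1.\tag{6.1}$$

(1) Give the feeders the cost $y+y^\gamma/\gamma$ and the access arcs the cost $y$. The total flow on the feeders and the total flow on the access arcs are both constant on $Y$, so the balanced flow is optimal.

By (6.1), the differences $y_i-\bar y$ over those $2k$ feeders sum to $1/2$. Using (5.3) and the Cauchy–Schwarz inequality,

$$f(y)-f_*=\sum_{i=0}^{N-1}\bar y^{\gamma}B(y_i/\bar y)\ge\frac{\bar y^{\gamma-2}}{16k}.$$

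Also $f_*=N(1+\bar y+\bar y^\gamma/\gamma)\le10k\,\bar y^\gamma$ and $\bar y\le5/4$. These bounds give $f(y)-f_*\ge f_*/(250k^2)$.

At $\nabla f(0)$, all commodities $i$ take their even paths. At $\nabla f(v^1)$, they all take their odd paths. These two answers cover all of $Y$.

(2) Give the feeders capacity $1+1/(2k)$ and the access arcs capacity 2. The balanced flow shows that the instance has spare capacity $1/(4k+2)$. By (6.1), every mixture of the first $k$ answers loads some feeder to at least its capacity. □

By Corollary 3.3 and Theorem 5.1, $O(\log(\gamma k))$ assignments suffice to beat the error in (1), and $O(\log(k+1))$ suffice for a finite cost in (2). On these networks, arcwise methods thus need exponentially more calls than aggregate recovery itself requires. We do not know whether a method that sees only total flows, but is not arcwise, can attain the logarithmic count at bounded width.
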